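\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\title{Open Access versus Licensing of Intermittent Spectrum\\ with Finitely Many Unequal Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A band that an incumbent may reclaim can be licensed to wireless service providers (SPs) or opened to all of them. Berry, Honig, Nguyen, Subramanian and Vohra showed that, with linear demand, linear latency and a number of identical SPs tending to infinity, open access is best for consumers and licensing is best for revenue and social welfare. We study their Cournot model with finitely many SPs of arbitrary sizes, and compare all divisions of the band into sub-bands with arbitrary sets of authorized SPs. Demand is smooth and log-concave. Latency is a smooth convex function of load that vanishes at zero. With linear latency, open access maximizes consumer surplus in every such market, whereas every nonlinear latency admits a duopoly in which it does not. If demand is convex, licensing maximizes total revenue for every latency. If the band is sometimes unavailable, latency satisfies a mild growth condition at zero, and no SP's own bandwidth exceeds a threshold, then licensing maximizes both social welfare and revenue. For fixed total proprietary bandwidth, the threshold is of order $1/W$, where $W$ is the shared bandwidth. For social welfare this order is best possible, and intermittency cannot be dropped.
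\end{abstract}

\section{Introduction}

Regulators now admit commercial traffic to bands whose incumbents keep the right to pre-empt it. They must then decide who may use the band while the incumbent is idle. Exclusive licenses make each service provider (SP) bear the congestion it causes. Open access does not, so SPs serve more customers and tolerate more congestion. The Citizens Broadband Radio Service in the United States uses both forms of access.

Berry, Honig, Nguyen, Subramanian and Vohra \cite{BHNSV} model this choice as a Cournot game. Each SP owns a proprietary band, which must absorb all of its traffic when the shared band is pre-empted. They open a fraction $\beta$ of the shared band and license the rest in equal parts to $N$ identical SPs. Their main comparison, Theorem 4.3, concerns linear demand and latency in the limit $N\to\infty$. Consumer surplus is then largest at $\beta=1$, while total revenue and social welfare are largest at $\beta=0$.\footnote{Our descriptions of \cite{BHNSV}, and the statement numbers, refer to the arXiv version.}

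Actual markets have finitely many SPs, their holdings differ, and a regulator has more options than the choice of $\beta$. Our aim is to determine how much of the comparison holds in that setting. We allow the band to be cut into any sub-bands, each available to any set of SPs, and call such an arrangement an \emph{access plan}. Demand may be any smooth log-concave function. Latency may be any smooth convex increasing function of load that vanishes at zero, the same in every band.

For consumers, the shape of the latency decides the answer. With linear latency, open access is best among all access plans, whatever the number and sizes of the SPs (Theorem \ref{thm:cs}). In particular, a regulator cannot improve on it by tailoring licenses to favor small SPs. Linear latency is the only case with this property. For every other latency in our class there is a duopoly with linear demand in which consumers prefer that one SP hold the whole band (Theorem \ref{thm:conv}).

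For revenue, the shape of the latency is irrelevant when demand is convex, as linear and exponential demand are. Given any plan, license each sub-band to its users in proportion to their traffic. Total revenue does not fall, again for any number and sizes of SPs (Theorem \ref{thm:rev}).

For social welfare some limit on the size of the SPs is needed, but passing to infinitely many SPs is not. Suppose that the band is sometimes unavailable and that latency satisfies a growth condition at zero, as every polynomial does. If every SP's proprietary bandwidth is below a threshold, then each plan under which two SPs use a common sub-band is strictly worse than some licensed plan, for welfare and for revenue (Theorem \ref{thm:sw}). With total proprietary bandwidth fixed, the threshold is of order $1/W$, where $W$ is the shared bandwidth. For welfare we show that this order cannot be improved, and that the conclusion can fail for an always-available band however small the SPs are (Proposition \ref{prop:sharp}).

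\subsection{Related work}

The closest work is \cite{BHNSV}. Besides the limit theorem, it shows that consumer surplus increases with $\beta$ for finitely many identical SPs in the linear model. For unequal SPs it gives conditions under which an SP stays out of the open band, and it compares policies numerically. Its model extends the Cournot congestion model of Perakis and Sun \cite{PS}. Added open spectrum is also studied in \cite{NZBHV,SHB}. Later variants treat the pooling of several intermittent bands \cite{MB}, partly overlapping coverage \cite{MXKB}, and prioritized sharing \cite{LZB}. We know of no earlier result that ranks all access plans for unequal SPs. That free access can benefit the users of a resource at the expense of efficiency goes back at least to Weitzman \cite{Weitzman}.

Several of our tools are borrowed. The linear model is shown to be a potential game in \cite{BHNSV}. Bramoull\'e, Kranton and D'Amours \cite{BKD} obtain comparative statics from the fact that a quadratic potential equals half the aggregate action at equilibrium. Our use of this fact resembles the proof of Rayleigh's monotonicity law \cite{DS}. The uniqueness proof adapts the flow comparison of Orda, Rom and Shimkin \cite{ORS}. Log-concave demand is a standard setting for Cournot games \cite{Amir}. Weighting changes in output by markups follows Farrell and Shapiro \cite{FS}.

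Section \ref{sec:model} sets out the model. Section \ref{sec:linear} treats linear latency, and Section \ref{sec:general} general latency. Section \ref{sec:many} turns to markets with many small SPs, and Section \ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{The Model}\label{sec:model}

There are $N$ SPs. SP $i$ owns proprietary bandwidth $B_i>0$, and $B=\sum_iB_i$. A shared band of width $W>0$ is available with probability $\alpha\in(0,1]$. The following two assumptions are in force throughout.

\smallskip\noindent\emph{Demand.} The inverse demand $P:[0,\infty)\to[0,\infty)$ is continuous and nonincreasing, with $P(0)>0$. Where it is positive, it is $C^2$ and log-concave, with $P'(y)<0$ for $y>0$. Thus $\eta=-P'/P$ is nondecreasing.

\smallskip\noindent\emph{Latency.} A band with load $t$, meaning traffic per unit bandwidth, has latency $f(t)$. The function $f$ is $C^2$ and convex on $[0,\infty)$, with $f(0)=0$ and $f'(t)>0$ for $t>0$.

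\smallskip
The linear model of \cite{BHNSV} has $P(y)=(1-y)_+$ and $f(t)=t$. Put
\[
h(t)=tf'(t),\qquad g(t)=f(t)+h(t).
\]
Then $g$ is the derivative of $tf(t)$, and $g'\ge 2f'$. Convexity of $f$ gives
\begin{equation}\label{eq:basic}
f(t)\le h(t),\qquad g(t)\le f(2t),\qquad g(\lambda t)\le\lambda g(t)\quad(0\le\lambda\le1).
\end{equation}

\subsection{Access Plans}

An \emph{access plan} divides the shared band into finitely many sub-bands. Sub-band $k$ has width $W_k>0$ and a nonempty set $S_k$ of authorized SPs, and $\sum_kW_k=W$. \emph{Open access} is the plan with one sub-band available to all. A plan is \emph{licensed} if every $S_k$ is a singleton.

SP $i$ chooses traffic $x_i\ge0$ for its own band and $w_{ik}\ge0$ for each sub-band, with $w_{ik}=0$ if $i\notin S_k$. Write
\[
y_i=x_i+\sum_kw_{ik},\quad Y=\sum_iy_i,\quad w_k=\sum_iw_{ik},\quad t_i=\frac{x_i}{B_i},\quad \theta_k=\frac{w_k}{W_k}.
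\]
Customers pay $P(Y)$ less their expected latency. Under pre-emption all of $y_i$ is carried on SP $i$'s own band. Its revenue is therefore
\[
R_i=y_iP(Y)-(1-\alpha)\,y_if(y_i/B_i)-\alpha\Big[x_if(t_i)+\sum_kw_{ik}f(\theta_k)\Big].
\]
We call the subtracted terms its \emph{congestion cost}, and write $r_i=P(Y)[1-\eta(Y)y_i]$ for its marginal gross revenue.

\begin{lemma}\label{lem:eq}
Every plan has a unique pure Nash equilibrium. It is the only profile with $P(Y)>0$ and all $x_i>0$ that satisfies
\begin{align}
r_i&=(1-\alpha)g(y_i/B_i)+\alpha g(t_i),\label{eq:foc1}\\
g(t_i)&\le f(\theta_k)+\frac{w_{ik}}{W_k}f'(\theta_k)\quad(i\in S_k),\ \text{ with equality if }w_{ik}>0.\label{eq:foc2}
\end{align}
\end{lemma}

By \eqref{eq:foc1}, $r_i>0$. Hence any two solutions, possibly for different plans, satisfy
\begin{equation}\label{eq:mono}
Y\le\hat Y\ \text{ and }\ y_i\le\hat y_i\quad\Longrightarrow\quad r_i\ge\hat r_i .
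\end{equation}
By \eqref{eq:foc2}, every sub-band carries traffic, so the shares $\sigma_{ik}=w_{ik}/w_k$ are defined. A plan is \emph{contested} if $0<\sigma_{ik}<1$ for some $i$ and $k$.

\subsection{Pro Rata Licensing}

Under a licensed plan, \eqref{eq:foc2} makes each SP equalize its loads, as in Lemma 2.1 of \cite{BHNSV}. Such a plan is thus described by total holdings $V_i\ge B_i$ with $\sum_iV_i=B+W$. Its equilibrium is the unique solution of $r_i=c_i'(y_i)$, $i=1,\dots,N$, where
\[
c_i(y)=(1-\alpha)\,yf(y/B_i)+\alpha\,yf(y/V_i),\qquad c_i'(y)=(1-\alpha)g(y/B_i)+\alpha g(y/V_i).
\]

Given the equilibrium of an arbitrary plan, its \emph{pro rata plan} licenses to SP $i$ the part $V_{ik}=\sigma_{ik}W_k=w_{ik}/\theta_k$ of each sub-band. Thus $V_i=B_i+\sum_kV_{ik}$. The pooled load $u_i=y_i/V_i$ is the mean of $t_i$ and the $\theta_k$, with weights $B_i$ and $V_{ik}$.

\begin{lemma}\label{lem:pr}
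Let $y$ be the equilibrium quantities of a plan. Let its pro rata plan have costs $c_i$ and equilibrium quantities $\hat y$.
\begin{enumerate}
\item If $w_{ik}>0$, then $g(\theta_k)-g(t_i)=(1-\sigma_{ik})h(\theta_k)$ and $t_i\le\theta_k\le2t_i$. Hence $t_i\le u_i\le2t_i$ and $r_i\le c_i'(y_i)$.
\item Under the original plan, SP $i$'s congestion cost is $c_i(y_i)+M_i$ with $M_i\ge0$. The sum $M=\sum_iM_i$ is positive exactly when the plan is contested.
\item $\hat Y\le Y$. If the plan is not contested, the two plans give the same quantities and revenues.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity in part 1 is \eqref{eq:foc2}. It gives $t_i\le\theta_k$, strictly if $\sigma_{ik}<1$. Also $f(\theta_k)\le g(t_i)\le f(2t_i)$, so $\theta_k\le2t_i$. The bound on $r_i$ follows from \eqref{eq:foc1} and $t_i\le u_i$.

With $F(t)=tf(t)$, which is strictly convex,
\begin{equation}\label{eq:M}
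M_i=\alpha\Big[B_iF(t_i)+\sum_kV_{ik}F(\theta_k)-V_iF(u_i)\Big].
\end{equation}
Part 2 is then Jensen's inequality.

If $Y<\hat Y$, then $y_i<\hat y_i$ for some $i$. By \eqref{eq:mono}, $c_i'(y_i)\ge r_i\ge\hat r_i=c_i'(\hat y_i)$, which is impossible. Finally, an uncontested plan has $u_i=t_i$ for all $i$, so $y=\hat y$ and $M=0$.
\end{proof}

Relative to pro rata licensing, sharing therefore has two effects. It lowers each SP's perceived marginal cost, and it wastes $M$ by leaving loads unequal.

\subsection{Welfare Measures}

Consumer surplus is $CS=\int_0^Y(P(y)-P(Y))\,dy$, which increases strictly with $Y$. Total revenue is $R=\sum_iR_i$, and social welfare is $SW=CS+R$. All three are evaluated at equilibrium. Over the licensed plans they are continuous in $(V_i)$ and attain their maxima (Appendix \ref{app:eq}).

\section{Asymmetric Providers with Linear Latency}\label{sec:linear}

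To \emph{merge} two sub-bands is to replace them by one sub-band of the combined width, available to the union of their authorized sets.

\begin{theorem}\label{thm:cs}
Let $f$ be linear. For every $N$, $(B_i)$, $W$, $\alpha$ and $P$, consumer surplus does not fall when two sub-bands are merged or an SP is added to an authorized set. Hence open access maximizes consumer surplus among all access plans. A plan ties with open access only if every SP serves the same number of customers under both.
\end{theorem}

With unequal SPs, open access generally raises the output of some and lowers that of others, compared with a given licensed plan. The theorem says that the net effect always has the same sign. Its proof (Appendix \ref{app:cs}) freezes the price and the slope of demand at their equilibrium values. The equilibrium then maximizes a quadratic function whose maximum is $Y/2$, and merging cannot lower that maximum.

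\subsection{Degraded Sharing}

Poor coordination may reduce the usable width of an open band from $W$ to $dW$, where $0<d\le 1$.

\begin{cor}\label{cor:deg}
Let $f$ be linear. Under a given licensed plan, let $H$ be the sum of the squares of the SPs' shares of the traffic on the shared band. If $d\ge(1+H)/2$, then degraded open access gives at least as much consumer surplus as that plan.
\end{cor}

Equal licenses to identical SPs give $H=1/N$. This yields the threshold $(N+1)/(2N)$ of Lemma 4.4 in \cite{BHNSV}.

\section{General Latency and Demand}\label{sec:general}

\subsection{Consumer Surplus}

The hypothesis of Theorem \ref{thm:cs} cannot be weakened within our class of latencies.

\begin{theorem}\label{thm:conv}
Suppose $f$ is not linear, and fix $\alpha\in(0,1]$. There is a market with two SPs and linear demand in which licensing the whole band to one SP gives strictly more consumer surplus than open access.
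\end{theorem}

In the market we construct, the second SP places only a little traffic on the open band. It then expands by less than the first SP contracts. With linear latency these two effects cancel to first order. The proof (Appendix \ref{app:conv}) shows that for any other latency there is a load at which the contraction dominates.

\subsection{Revenue}

\begin{theorem}\label{thm:rev}
Suppose that $P$ is convex as well as log-concave. For every $N$, $(B_i)$, $W$, $\alpha$ and $f$, each contested plan yields strictly less total revenue than its pro rata plan. Hence some licensed plan maximizes total revenue among all access plans.
\end{theorem}

Pro rata licensing removes the waste $M$ and raises the delivered price $P(Y)$. It may also move customers from SPs with high markups to SPs with low ones, which lowers revenue. The proof (Appendix \ref{app:rev}) shows that the rise in price always covers this loss.

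\section{Many Small Service Providers}\label{sec:many}

In this section we use the growth condition
\begin{equation}\label{eq:growth}
\sup_{0<t\le1}\frac{tf''(t)}{f'(t)}<\infty .
\end{equation}
It holds if $f'(0)>0$, and also if $f$ is a polynomial. Demand need not be convex.

\begin{theorem}\label{thm:sw}
Let $\alpha<1$ and assume \eqref{eq:growth}. There is a constant $\kappa>0$, depending only on $P$, $f$, $\alpha$ and $B$, with the following property. If
\[
\max_iB_i\le\frac{\kappa}{B+W},
\]
then each contested plan yields strictly less social welfare than some licensed plan, and strictly less total revenue than its pro rata plan. Hence each of these measures is maximized, among all access plans, by a licensed plan.
\end{theorem}

The conclusion is exact. It covers plans in which only a sliver of the band is contested, or in which one user of a sub-band is negligible, so it does not follow from the convergence of Cournot outcomes to competitive ones.

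Intermittency keeps every SP's output proportional to its own bandwidth, whatever rights it holds in the shared band. Market power is thus small under every plan. The proof (Appendix \ref{app:sw}) bounds the gain from the extra output that sharing induces by the waste $M$. This bound can fail for SPs whose pro rata holdings far exceed their own bandwidth. Those SPs have low loads, and we recover the difference by moving some of their bandwidth to others.

\subsection{Effects of Bandwidth and Reliability}

\begin{prop}\label{prop:sharp}
Let $P(y)=(1-y)_+$ and $f(t)=t$.
\begin{enumerate}
\item Suppose there are $N\ge2$ identical SPs and $W\ge N(B+2)$. For every $\alpha\in(0,1]$, open access yields strictly more social welfare than every licensed plan.
\item Let $\alpha=1$, $B=1/2$ and $W=1$. There are markets with $\max_iB_i$ arbitrarily small in which a contested plan yields strictly more social welfare than every licensed plan.
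\end{enumerate}
\end{prop}

Taking $N=\lfloor W/(B+2)\rfloor$ in part 1 shows that the order $1/W$ in Theorem \ref{thm:sw} is best possible. Thus, in the linear model with $\alpha<1$, the number of identical SPs beyond which licensing is optimal grows linearly in $W$. An increase with $W$ was observed numerically in \cite{BHNSV}. Part 2 shows that the hypothesis $\alpha<1$ is needed. There two SPs with almost no spectrum of their own share the band, and their incentive to overuse it offsets their market power.

\subsection{Symmetric Providers}

We now return to the family of plans in Theorem 4.3 of \cite{BHNSV}.

\begin{cor}\label{cor:sym}
Let $N\ge2$ and $B_i=B/N$. Open a fraction $\beta$ of the band to all SPs and license the rest in equal parts. For every $P$, $f$ and $\alpha\in(0,1]$, consumer surplus increases strictly with $\beta$, and total revenue is uniquely maximized at $\beta=0$. Under \eqref{eq:growth}, social welfare is uniquely maximized at $\beta=0$ for all sufficiently large $N$.
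\end{cor}

That theorem follows by taking linear $P$ and $f$ and letting $N\to\infty$.

\section{Conclusions}\label{sec:conc}

The three parts of the comparison in \cite{BHNSV} extend to finite, unequal markets and to all access plans, each under its own condition. Open access is best for consumers in every market exactly when latency is linear. Licensing is best for revenue when demand is convex. Licensing is best for welfare and revenue when the band is intermittent, latency satisfies \eqref{eq:growth}, and all SPs are small.

Some questions remain open. We have not optimized $\kappa$ or identified the best licensed plan. We have not settled the revenue comparison for non-convex demand when SPs are large and unequal. We have also kept the set of SPs and their proprietary holdings fixed, so entry and investment lie outside the analysis.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:eq}}\label{app:eq}

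\emph{Existence.} Fix the choices of SP $i$'s rivals, with total $Y_{-i}$. Its congestion cost is strictly convex in its own traffic vector. So the least cost $\phi(y)$ of serving $y$ customers is attained uniquely, and $\phi$ is convex and strictly increasing. Where $P>0$, the derivative of $yP(y+Y_{-i})$ is $P\cdot(1-\eta y)$. This decreases strictly while it is positive and stays nonpositive afterwards. Where $P=0$, gross revenue is zero. Hence $yP(y+Y_{-i})-\phi(y)$ has a single peak, and the best response is unique.

By Jensen's inequality $\phi(y)\ge yf(y/(B+W))$, so the best response has $y\le(B+W)f^{-1}(P(0))$. It is continuous by the maximum theorem, and Brouwer's theorem gives an equilibrium.

\emph{Necessary conditions.} At an equilibrium $P(Y)>0$, since otherwise some SP with $y_i>0$ has negative revenue. Suppose $x_i=0$. If $y_i=0$, a small $x_i$ is profitable. If $y_i>0$, it is profitable to move a little traffic from a sub-band to the empty proprietary band. So $x_i>0$, and \eqref{eq:foc1}--\eqref{eq:foc2} are the first-order conditions.

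\emph{Uniqueness.} Take two solutions with $Y\le\hat Y$. Put $I=\{i:t_i<\hat t_i\}$ and $K=\{k:\theta_k<\hat\theta_k\}$. For $i\in I$, \eqref{eq:foc1} and \eqref{eq:mono} force $y_i>\hat y_i$. Since $x_i<\hat x_i$, it follows that $\sum_k(w_{ik}-\hat w_{ik})>0$.

If $i\in I$ and $k\notin K$, then $w_{ik}\le\hat w_{ik}$, since otherwise \eqref{eq:foc2} gives $g(t_i)>g(\hat t_i)$. Likewise $w_{ik}\ge\hat w_{ik}$ if $i\notin I$ and $k\in K$. Therefore
\[
\sum_{k\in K}(w_k-\hat w_k)\ \ge\ \sum_{i\in I}\sum_{k\in K}(w_{ik}-\hat w_{ik})\ \ge\ \sum_{i\in I}\sum_k(w_{ik}-\hat w_{ik}).
\]
The left side is negative unless $K$ is empty, and the right side is positive unless $I$ is empty. So both are empty. Then $x_i\ge\hat x_i$ and $w_k\ge\hat w_k$ throughout, and $Y\le\hat Y$ forces equality. Now \eqref{eq:foc2} determines each $w_{ik}$. \qed

\smallskip
For the continuity claim in Section \ref{sec:model}, let a sequence of licensed plans converge. Their equilibria are bounded. Any limit point satisfies $c_i'(y_i)\le P(Y)$ for all $i$, which rules out $P(Y)=0$. It therefore solves $r_i=c_i'(y_i)$ for the limit plan, and is that plan's unique equilibrium.

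\subsection{Proofs of Theorem \ref{thm:cs} and Corollary \ref{cor:deg}}\label{app:cs}

Rescaling $P$, we may take $f(t)=t$. For a plan, a feasible profile $z=(x,w)$, and constants $p,\eta>0$, define
\begin{align*}
Q(z)&=\sum_i\frac{(1-\alpha)y_i^2+\alpha x_i^2}{B_i}+\alpha\sum_k\frac{w_k^2+\sum_iw_{ik}^2}{2W_k},\\
\Phi(z;p,\eta)&=Y-\frac\eta2\sum_iy_i^2-\frac{Q(z)}p .
\end{align*}
The function $\Phi$ is strictly concave in $z$. Let $z$ be the equilibrium, and set $p=P(Y)$ and $\eta=\eta(Y)$. Then \eqref{eq:foc1}--\eqref{eq:foc2} are the optimality conditions for maximizing $\Phi(\cdot\,;p,\eta)$ over feasible profiles, so $z$ is its unique maximizer. The derivative of $\lambda\mapsto\Phi(\lambda z;p,\eta)$ vanishes at $\lambda=1$, which gives
\[
\Phi(z;p,\eta)=Y/2 .
\]

Let a second plan, marked by hats, arise from the first by merging sub-bands and enlarging authorized sets. Obtain $\tilde z$ from $z$ by adding each SP's traffic over the merged sub-bands. This profile is feasible for the second plan and has the same $x_i$ and $y_i$. Apply the inequality $(a+b)^2/(W_1+W_2)\le a^2/W_1+b^2/W_2$ to the totals $w_k$ and to each SP's traffic. The result is $\hat Q(\tilde z)\le Q(z)$.

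Suppose $\hat Y\le Y$. Then $\hat p\ge p$ and $\hat\eta\le\eta$, so
\[
\hat Y/2=\hat\Phi(\hat z;\hat p,\hat\eta)\ge\hat\Phi(\tilde z;\hat p,\hat\eta)\ge\Phi(z;p,\eta)=Y/2 .
\]
Equality holds throughout, and so $\hat z=\tilde z$. Thus either $\hat Y>Y$, or $\hat y_i=y_i$ for all $i$. Open access arises in this way from every plan, which proves the theorem.

For the corollary, let $w$ be the total shared-band traffic under the licensed plan. The last term of $Q(z)$ is $\alpha\sum_kw_k^2/W_k\ge\alpha w^2/W$. The corresponding term of $\hat Q(\tilde z)$ for degraded open access is $\alpha w^2(1+H)/(2dW)$. So $\hat Q(\tilde z)\le Q(z)$, and the same argument applies. \qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

For $\theta>0$ define $\tau=\tau(\theta)$ by $g(\tau)=f(\theta)$. By \eqref{eq:basic}, $\rho=\tau/\theta$ lies in $[1/2,1)$.

\emph{Step 1: there is a $\theta>0$ with}
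\begin{equation}\label{eq:bad}
\tau g'(\tau)<\theta h'(\theta).
\end{equation}
Put $e(t)=tf''(t)/f'(t)\ge0$. If \eqref{eq:bad} never holds, then for all $\theta>0$,
\begin{equation}\label{eq:good}
h(\tau)\,(2+e(\tau))=\tau g'(\tau)\ \ge\ \theta h'(\theta)=h(\theta)\,(1+e(\theta)).
\end{equation}
Differentiating $g(\tau)=f(\theta)$ then gives
\begin{equation}\label{eq:rho}
\frac{d\log\rho}{d\log\theta}=\frac{h(\theta)}{\tau g'(\tau)}-1\le-\frac{e(\theta)}{1+e(\theta)} .
\end{equation}
So $\rho$ is nonincreasing, and $\int_0^1\frac{e(t)}{1+e(t)}\frac{dt}{t}\le\log2$. Hence $e(\tau_j)\to0$ along some sequence $\tau_j\to0$. Write $\tau_j=\tau(\theta_j)$, so that $\theta_j\to0$.

By convexity, $h(\tau)=f(\theta)-f(\tau)\le(\theta-\tau)f'(\theta)=(1-\rho)h(\theta)$. With \eqref{eq:good} this gives $1/(1-\rho)\le2+e(\tau)$. Therefore $\rho(\theta_j)\to1/2$. Since $\rho$ is nonincreasing and at least $1/2$, it is constant. Then \eqref{eq:rho} gives $e\equiv0$, so $f$ is linear, a contradiction.

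\emph{Step 2: the market.} Fix $\theta$ satisfying \eqref{eq:bad}. Let $B_1=W=n$, with $n$ large. For small $\epsilon\ge0$, we construct an open access equilibrium in which the shared band has load $\theta$ and SP 2 has share $\epsilon$ of its traffic. Define
\begin{gather*}
g(t_1)=f(\theta)+(1-\epsilon)h(\theta),\qquad g(t_2)=f(\theta)+\epsilon h(\theta),\\
y_1=nt_1+n(1-\epsilon)\theta,\qquad y_2=B_2t_2+n\epsilon\theta,\qquad p=y_1+(1-\alpha)g(y_1/n)+\alpha g(t_1).
\end{gather*}
Choose $B_2$ so that $p=y_2+(1-\alpha)g(y_2/B_2)+\alpha g(t_2)$. At $\epsilon=0$ this equation reads $p=B_2\tau+g(\tau)$. Its root $B_2^0$ is positive, and $B_2^0/n\to2\theta/\tau$ as $n\to\infty$. The implicit function theorem extends this root continuously to small $\epsilon$. Finally set $P(y)=(p+y_1+y_2-y)_+$. Conditions \eqref{eq:foc1}--\eqref{eq:foc2} hold, so this is the open access equilibrium.

\emph{Step 3: comparison.} Let $c_i$ be the costs when the band is licensed to SP 1, so that $V_1=2n$ and $V_2=B_2$. Let $q_i(\pi)$ solve $q+c_i'(q)=\pi$. It increases with $\pi$, and it is SP $i$'s licensed equilibrium quantity when $P(\hat Y)=\pi$. We have
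\[
y_i+c_i'(y_i)=p+\delta_i,\qquad \delta_i=\alpha\,[g(y_i/V_i)-g(t_i)].
\]
Since $t_1=\theta-\epsilon h(\theta)/g'(\theta)+o(\epsilon)$ and $g'-f'=h'$,
\[
\delta_1=-\frac{\alpha\epsilon}2\,\theta h'(\theta)+o(\epsilon),\qquad
\delta_2=\alpha\epsilon\,\frac{n\theta}{B_2^0}\,g'(\tau)+o(\epsilon).
\]
Also $y_i-q_i(p)=\delta_i/(1+c_i'')+o(\epsilon)$, where $c_i''$ is evaluated at the $\epsilon=0$ equilibrium and is $O(1/n)$. Hence
\[
\lim_{n\to\infty}\ \lim_{\epsilon\downarrow0}\ \frac{Y-q_1(p)-q_2(p)}{\epsilon}=\frac\alpha2\,[\tau g'(\tau)-\theta h'(\theta)]<0 .
\]
Fix $n$ large and then $\epsilon>0$ small, so that $q_1(p)+q_2(p)>Y$. If the licensed total $\hat Y$ were at most $Y$, then $P(\hat Y)\ge p$, and so $\hat Y\ge q_1(p)+q_2(p)>Y$. Thus $\hat Y>Y$. \qed

\subsection{Proof of Theorem \ref{thm:rev}}\label{app:rev}

Hats denote the equilibrium of the pro rata plan. Write $p=P(Y)$ and $\eta=\eta(Y)$, and define $\hat p$ and $\hat\eta$ likewise. Put $\Delta=Y-\hat Y\ge0$ and $m=\max_i\hat y_i$. We first derive two bounds that do not use convexity of $P$.

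Convexity of $c_i$ gives $c_i(y_i)-c_i(\hat y_i)\ge\hat p(1-\hat\eta\hat y_i)(y_i-\hat y_i)$. By Lemma \ref{lem:pr}, $R=Yp-\sum_ic_i(y_i)-M$. Therefore
\begin{equation}\label{eq:rev1}
R-\hat R+M\le-Y(\hat p-p)+\hat p\hat\eta\sum_i\hat y_i(y_i-\hat y_i).
\end{equation}

Let $\lambda=\min\{p/\hat p,\ \hat\eta/\eta\}\le1$. We claim that $y_i\ge\lambda\hat y_i$ for all $i$. Otherwise $r_i\le c_i'(y_i)$ and \eqref{eq:basic} would give
\[
1\le\eta y_i+\frac{c_i'(y_i)}p<\lambda\eta\hat y_i+\frac{\lambda c_i'(\hat y_i)}p\le\hat\eta\hat y_i+\frac{c_i'(\hat y_i)}{\hat p}=1 .
\]
It follows that
\begin{equation}\label{eq:rev2}
\sum_i\hat y_i(y_i-\hat y_i)=\sum_i\hat y_i(y_i-\lambda\hat y_i)-(1-\lambda)\sum_i\hat y_i^2\le m\big[\Delta+(1-\lambda)(\hat Y-m)\big].
\end{equation}

Now let $P$ be convex. Then $p\eta\le\hat p\hat\eta$, so $\lambda=p/\hat p$. Put $a=\hat\eta m$, which is less than one because $\hat r_i>0$. Combining \eqref{eq:rev1} and \eqref{eq:rev2} gives
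\begin{equation}\label{eq:rev3}
\frac{R-\hat R+M}{\hat p}\le a\Delta-\Big(1-\frac p{\hat p}\Big)(\Delta+m).
\end{equation}
By log-concavity, $p/\hat p\le\exp(-\hat\eta\Delta)\le1/(1+\hat\eta\Delta)$. Hence
\begin{equation}\label{eq:rev4}
\Big(1-\frac p{\hat p}\Big)(\Delta+m)\ge\Delta\,\frac{\hat\eta\Delta+a}{\hat\eta\Delta+1}\ge a\Delta .
\end{equation}
So $\hat R\ge R+M$, and $M>0$ for a contested plan. Uncontested plans give the same revenue as licensed ones, and a best licensed plan exists. \qed

\subsection{Proof of Theorem \ref{thm:sw}}\label{app:sw}

Put $\epsilon=\max_iB_i$ and $\Lambda=(B+W)/B$, so that $\epsilon\le\epsilon\Lambda\le\kappa/B$. We write $X\lesssim Z$ if $X\le CZ$ for a constant $C$ depending only on $P$, $f$, $\alpha$ and $B$. We write $X\asymp Z$ if $X\lesssim Z\lesssim X$.

\emph{Step 1: bounds valid for every plan.} By \eqref{eq:foc1}, $(1-\alpha)g(y_i/B_i)\le P(Y)$. So $y_i/B_i\le L$, where $L=g^{-1}(P(0)/(1-\alpha))$. Some SP has $y_i/B_i\ge Y/B$. Hence $Y\le\bar Y$, where $\bar Y$ solves $(1-\alpha)g(\bar Y/B)=P(\bar Y)$, and $P(\bar Y)>0$.

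For small $\kappa$ we have $\eta(Y)y_i\le\eta(\bar Y)L\epsilon\le1/2$. Since $t_i\le y_i/B_i$, \eqref{eq:foc1} then gives $g(y_i/B_i)\ge P(\bar Y)/2$. With $l=g^{-1}(P(\bar Y)/2)>0$,
\begin{equation}\label{eq:lL}
lB_i\le y_i\le LB_i .
\end{equation}
All loads are at most $2L$. By \eqref{eq:growth}, $tf''/f'$ is bounded on $(0,2L]$. On that interval, therefore,
\begin{equation}\label{eq:dbl}
g'(t)\asymp f'(t)\asymp f'(t/2),\qquad h(t)\asymp f(t).
\end{equation}
The last relation uses $f(t)\ge(t/2)f'(t/2)$.

\emph{Step 2: comparison with any licensed plan.} Fix a contested plan with equilibrium quantities $y$, and let $V_i$ and $c_i$ describe its pro rata plan. Let $(\hat V_i)$ be any licensed plan, with costs $\hat c_i$ and equilibrium quantities $\hat y$. Then
\[
r_i=\hat c_i'(y_i)-\delta_i,\qquad \delta_i=\alpha\,[g(y_i/\hat V_i)-g(t_i)].
\]
The function $S(y)=\int_0^YP-\sum_i\hat c_i(y_i)$ is concave. Its partial derivatives at $\hat y$ satisfy $0\le-P'(\hat Y)\hat y_i\lesssim\epsilon$. So
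\[
S(y)-S(\hat y)\lesssim\epsilon\sum_i(y_i-\hat y_i)_+ .
\]
On the interval \eqref{eq:lL} we have $\hat c_i''\ge2(1-\alpha)f'(l)/B_i$. If $Y\ge\hat Y$ and $y_i>\hat y_i$, then \eqref{eq:mono} gives $\hat c_i'(y_i)-\hat c_i'(\hat y_i)\le\delta_i$. Hence $(y_i-\hat y_i)_+\lesssim B_i|\delta_i|$ when $Y\ge\hat Y$. If $Y<\hat Y$, the same argument gives $(\hat y_i-y_i)_+\lesssim B_i|\delta_i|$, and $\sum_i(y_i-\hat y_i)_+\le\sum_i(\hat y_i-y_i)_+$.

Put $\Gamma=\sum_i[c_i(y_i)-\hat c_i(y_i)]$. The contested plan has welfare $SW=S(y)-\Gamma-M$, and the licensed plan has $\widehat{SW}=S(\hat y)$. In both cases, then,
\begin{equation}\label{eq:master}
\widehat{SW}-SW\ \ge\ M+\Gamma-C\epsilon\sum_iB_i|\delta_i| .
\end{equation}

\emph{Step 3: two estimates for the pro rata plan.} Let $\delta_i^0=\alpha[g(u_i)-g(t_i)]\ge0$, and let
\[
\mu_i=\sum_{k:\ \sigma_{ik}\le1/2}w_{ik}f(\theta_k).
\]
We claim that
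\begin{equation}\label{eq:two}
\sum_iB_i\delta_i^0\lesssim\sum_i\mu_i,\qquad\qquad \mu_i\lesssim\frac{V_i}{B_i}\,M_i .
\end{equation}

The load $u_i$, and the loads $\theta_k$ of the sub-bands that SP $i$ uses, lie in $[t_i,2t_i]$. On this interval $g'\asymp f'(t_i)$. Since $u_i-t_i=\sum_k(V_{ik}/V_i)(\theta_k-t_i)$,
\[
\delta_i^0\lesssim\sum_k\frac{V_{ik}}{V_i}\,[g(\theta_k)-g(t_i)]=\sum_k\frac{V_{ik}}{V_i}(1-\sigma_{ik})h(\theta_k).
\]
Here $V_{ik}/V_i=(w_{ik}/y_i)(u_i/\theta_k)\le2w_{ik}/y_i$, and $B_i\le y_i/l$. So $B_i\delta_i^0\lesssim\sum_kw_{ik}(1-\sigma_{ik})f(\theta_k)$. In each sub-band at most one SP has $\sigma_{ik}>1/2$. For that SP, $w_{ik}(1-\sigma_{ik})$ is at most the total traffic of the others. Summing over $i$ gives the first estimate.

For the second, note that $F''=g'\ge2f'(t_i)$ on $[t_i,\infty)$. By \eqref{eq:M},
\begin{align*}
M_i&\ge\alpha f'(t_i)\Big[B_i(t_i-u_i)^2+\sum_kV_{ik}(\theta_k-u_i)^2\Big]\\
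&=\alpha f'(t_i)\Big[\sum_kV_{ik}(\theta_k-t_i)^2-\frac1{V_i}\Big(\sum_kV_{ik}(\theta_k-t_i)\Big)^2\Big]\\
&\ge\alpha f'(t_i)\,\frac{B_i}{V_i}\sum_kV_{ik}(\theta_k-t_i)^2 .
\end{align*}
The last step is the Cauchy--Schwarz inequality, with $\sum_kV_{ik}=V_i-B_i$. If $0<\sigma_{ik}\le1/2$, then $g(\theta_k)-g(t_i)\ge h(\theta_k)/2$, so $\theta_k-t_i\gtrsim\theta_k$ by \eqref{eq:dbl}. For such $k$,
\[
f'(t_i)V_{ik}(\theta_k-t_i)^2\gtrsim w_{ik}h(\theta_k)\ge w_{ik}f(\theta_k).
\]
This proves \eqref{eq:two}.

\emph{Step 4: choice of the licensed plan.} Call SP $i$ a \emph{donor} if $V_i>12(L/l)\Lambda B_i$, and a \emph{recipient} if $V_i\le2\Lambda B_i$. Let $b$ and $b^+$ be the total proprietary bandwidths of the donors and of the recipients. Since $\sum_iV_i=\Lambda B$, we have $b\le B/2\le b^+$. Set $\hat V_i=V_i-B_i$ for donors, $\hat V_i=V_i+bB_i/b^+$ for recipients, and $\hat V_i=V_i$ otherwise. This is a licensed plan.

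Let $a=l/(3\Lambda)$. By \eqref{eq:lL}, a recipient has $y_i/\hat V_i\ge a$. A donor has $u_i\le a/4$, and hence $y_i/\hat V_i\le a/2$.

The derivative of $yf(y/v)$ in $v$ is $-\omega(y/v)$, where $\omega(u)=u^2f'(u)$. This function is increasing, and $\omega(a/2)\le\omega(a)/4$. Hold the quantities $y$ fixed. The recipients' costs fall by a total $G\ge\alpha b\,\omega(a)$, and the donors' costs rise by at most $\alpha b\,\omega(a/2)\le G/4$. So $\Gamma\ge3G/4$.

For $v$ between $V_i$ and $\hat V_i$, put $u=y_i/v\le L$. Then
\[
B_i\Big|\frac{\partial}{\partial v}g(y_i/v)\Big|\le\frac{u^2g'(u)}{l}\lesssim\omega(u).
\]
Integrating in $v$ and summing over $i$ gives $\sum_iB_i|\delta_i-\delta_i^0|\lesssim G$.

A donor uses only sub-bands with $\theta_k\le2t_i\le a$. So $\mu_i\le LB_if(a)\le LB_i\,\omega(a)/a$, and the donors' $\mu_i$ sum to at most $C\Lambda G$. For every other SP, \eqref{eq:two} gives $\mu_i\lesssim\Lambda M_i$. Together with the first estimate in \eqref{eq:two}, these bounds give
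\[
\sum_iB_i|\delta_i|\lesssim\Lambda\,(M+G).
\]
By \eqref{eq:master}, $\widehat{SW}-SW\ge(3/4-C\epsilon\Lambda)(M+G)$. Since $M>0$, this is positive when $\kappa$ is small.

\emph{Step 5: revenue.} Use the notation of Appendix \ref{app:rev}, so that hats now denote the pro rata plan. Both $Y$ and $\hat Y$ lie in $[lB,\bar Y]$. On this interval $P$ and $\eta$ are Lipschitz, and $P$, $\eta$ and $|P'|$ are bounded away from zero. So $1-\lambda\lesssim\Delta$ and $Y(\hat p-p)\gtrsim\Delta$. By \eqref{eq:rev2} and $m\le L\epsilon$, the last term of \eqref{eq:rev1} is at most $C\epsilon\Delta$. For small $\kappa$ it follows that $\hat R\ge R+M>R$.

The final sentence of the theorem follows from part 3 of Lemma \ref{lem:pr} and the existence of best licensed plans. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Put $E=B+W$. Under a licensed plan,
\begin{equation}\label{eq:lic}
\frac{Y}{1-Y}=\sum_i\frac1{1+2(1-\alpha)/B_i+2\alpha/V_i},
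\end{equation}
and each summand is concave in $V_i$.

\emph{Part 1.} Let $\gamma=1+1/N+2(1-\alpha)/B$. Equal licenses give load $t_0=1/(\gamma E+2\alpha)$ and output $Y_0=Et_0$. By \eqref{eq:lic}, every licensed plan has $Y\le Y_0$. By the Cauchy--Schwarz inequality, its welfare is at most
\[
S(Y)=Y-\Big(\frac12+\frac{1-\alpha}B+\frac\alpha E\Big)Y^2=Y-\frac12\Big(\frac1{Y_0}-\frac1N\Big)Y^2 ,
\]
with equality for equal licenses. Since $S$ is concave and $S'(Y_0)=Y_0/N>0$, the best licensed welfare is $S(Y_0)$.

Under open access, \eqref{eq:foc2} gives $\theta=\nu t$ with $\nu=2N/(N+1)\in(1,2)$. Then \eqref{eq:foc1} gives $t=1/(\gamma(B+\nu W)+2\alpha)\le t_0$. Output exceeds $Y_0$ by $\Delta=2\alpha(\nu-1)Wtt_0>0$, and the waste is $M=\alpha(\nu-1)^2t^2BW/E$. Thus
\[
\frac{\Delta}{2Y_0}\le\frac{Y_0}E,\qquad\frac M\Delta\le\frac B{2E},\qquad\frac B{2Y_0}=\frac{B\gamma}2+\frac{\alpha B}E\le\frac{3B}4+1 .
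\]
Welfare under open access is $S(Y_0+\Delta)-M$. Its excess over $S(Y_0)$ is at least
\[
\frac{\Delta Y_0}N-\frac{\Delta^2}{2Y_0}-M\ \ge\ \frac{\Delta Y_0}E\Big(\frac EN-2-\frac{3B}4\Big)>0 .
\]

\emph{Part 2.} Here $E=3/2$, and every plan satisfies
\[
SW=\frac3{14}-\frac76\Big(Y-\frac37\Big)^2-D,
\]
where $D$ is the sum, over all proprietary bands and sub-bands, of $\text{width}\times(\text{load}-Y/E)^2$. Take two SPs with $B_i=n^{-3}$, and $n$ SPs that divide the rest of $B$ equally. Let $N=n+2$ and let $n\to\infty$.

By \eqref{eq:lic} and concavity, every licensed plan has $Y\le3N/(7N+3)$. Its welfare falls short of $3/14$ by at least $(\frac76(\frac37)^4+o(1))n^{-2}$, which exceeds $0.039\,n^{-2}$ for large $n$.

Now make the whole band available to the two smallest SPs only, and let $p=1-Y$. By \eqref{eq:foc1}--\eqref{eq:foc2}, the shared band has load $p/(2+\frac32n^{-3})$. Each of the other $n$ SPs has load $p/(2+B_i)=p/2-p/(8n)+O(n^{-2})$. So $Y/p=3/4-1/(16n)+O(n^{-2})$, and $|Y-3/7|\le1/(16n)+O(n^{-2})$. Replacing the mean load $Y/E$ by $p/2$ can only increase $D$, so $D\le1/(128n^2)+O(n^{-3})$. The shortfall is at most $(\frac7{1536}+\frac1{128}+o(1))n^{-2}$, which is below $0.013\,n^{-2}$ for large $n$. \qed

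\subsection{Proof of Corollary \ref{cor:sym}}

By uniqueness the equilibrium is symmetric. Let $t$ be the common load on the proprietary and licensed bands. The open sub-band has load $\Theta(t)>t$, where $f(\Theta)+h(\Theta)/N=g(t)$. Hence
\[
Y=(B+(1-\beta)W)\,t+\beta W\,\Theta(t),
\]
which increases strictly in both $t$ and $\beta$. Suppose $\beta<\hat\beta$ but $Y\ge\hat Y$. Then \eqref{eq:foc1} and \eqref{eq:mono} give $t\le\hat t$, and so $Y<\hat Y$, a contradiction. This proves the claim about consumer surplus.

For $\beta>0$ the plan is contested, and its pro rata plan is the plan $\beta=0$. By symmetry the sum in \eqref{eq:rev1} equals $m\Delta$. Since $Y\ge\Delta+m$, inequality \eqref{eq:rev3} holds without convexity of $P$. With \eqref{eq:rev4}, this proves the claim about revenue.

For welfare, note that $V_i=\Lambda B_i$. So there are no donors in Appendix \ref{app:sw}, and the plan constructed there is the plan $\beta=0$. This settles the case $\alpha<1$, for all $N\ge B(B+W)/\kappa$.

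For $\alpha=1$, let the constants in Steps 1--4 depend on $W$ as well. Those steps used $\alpha<1$ only for the upper bounds on $Y$ and $y_i/B_i$ and the lower bound on $\hat c_i''$. Here $Y\le2(B+W)t$ and $g(t)\le P(Y)$. So we may let $\bar Y$ solve $g(\bar Y/(2(B+W)))=P(\bar Y)$ and take $L=\bar Y/B$. On the interval \eqref{eq:lL} we have $\hat c_i''\ge2f'(l/\Lambda)/(\Lambda B_i)$. The rest of the argument is unchanged. \qed

\end{document}
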